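# Structured Reservoir Computing meets the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Reservoir Computing replaces the dense weights of a random recurrent network by three Walsh–Hadamard transforms and three diagonal sign matrices, drawn once and reused forever. We determine how far this network follows the Recurrent Kernel of a Gaussian reservoir. We assume a smooth odd sigmoid such as tanh or erf, bounded inputs of fixed dimension, and a zero initial state. a) On inputs for which the kernel is exponentially stable with given constants, a reservoir of $N$ neurons reproduces the kernel within $N^{-1/2+o(1)}$. With high probability, this holds for all times and all such inputs simultaneously. b) On the same event, products of Jacobians decay exponentially in operator norm and remote inputs are forgotten, although the update need not be a contraction. c) The condition on the kernel is also necessary for this decay to hold uniformly in $N$. In this sense the mean-field edge of chaos is the exact stability threshold of the structured network.

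## 1 Introduction

In Reservoir Computing (RC), a fixed random recurrent network encodes a time series and a linear readout is fitted to its states [2]. For wide Gaussian networks, inner products of states obey a deterministic recursion, the Recurrent Kernel (RK) [3]. Dong, Ohana, Rafayelyan and Krzakala [1] proved a convergence rate $N^{-1/2}$ for weights redrawn at each step, with a bound that grows exponentially in time when a Lipschitz constant exceeds one. Building on [4], they also proposed Structured Reservoir Computing (SRC), whose update costs $O(N\log N)$. Their experiments, and those of [5], suggest that SRC with fixed weights can stand in for the kernel.

A theorem matching this practice must cover very long runs, as well as inputs that depend on the weights, as happens in closed-loop forecasting. It must also reach beyond the contractive regime, because reservoirs are tuned close to instability. Mean-field theory predicts where instability begins for dense networks [6, 7, 8], and [9] expresses this *edge of chaos* through the Recurrent Kernel.

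Existing results stop short of this setting. Reused Gaussian weights are treated in [10] for a fixed number of steps. The closest results for Hadamard matrices are the universality theorems for message passing and first-order methods [11, 12, 13], which also fix the number of iterations before letting $N\to\infty$. The quantitative bounds of [14] concern a single application of the transform. The infinite-history limit of [15] concerns a linear recurrence. To our knowledge, no infinite-time result was available for a non-contractive nonlinear network with Hadamard weights.

The main obstacle is that the Jacobians depend on the same $O(N)$ random bits as the weights. Controlling their bulk spectrum is not enough, since one expanding direction can destroy an infinite-time estimate.

**Main contributions —** In the setting of Section 2, Theorem 1 proves convergence and stability of SRC for all times, uniformly over inputs that satisfy the mean-field stability condition. Theorem 2 shows that this condition is the exact threshold for exponential stability.

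The proof lets the Jacobians act on vector-valued functions of the random signs. A sign matrix then splits into a creation and an annihilation operator, and the uncertainty principle [19] makes these operators approximately free. This gives a norm bound modeled on Haagerup's inequality [16]. Related ideas are asymptotic freeness through Hadamard matrices [18], intrinsic freeness [17], and the Fourier analysis of iterations [22]. We also use Stein's method for Rademacher variables [20] and the concentration argument of [21].

## 2 Structured reservoirs and the stability of Recurrent Kernels

**Structured Reservoir Computing.** Let $p=N+d$ be a power of two. Coordinates are indexed by $\mathbb F_2^{\log_2p}$, and $H_{ab}=p^{-1/2}(-1)^{a\cdot b}$. Let $D_1,D_2,D_3$ be diagonal with independent uniform signs. We reserve $d$ coordinates for the input and let $\Pi$ project on the others. Following [1], an input sequence $i=(i^{(t)})_{t\ge0}$ in $\mathbb R^d$ produces the states

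$$x^{(0)}=0,\qquad x^{(t+1)}=\frac{\Pi f(h_t)}{\sqrt N},\qquad h_t=\sqrt p\,W\,[\sigma_rx^{(t)};\sigma_ii^{(t)}],\qquad W=HD_1HD_2HD_3. \tag{1}$$

We assume throughout:

- The gains $\sigma_r,\sigma_i>0$ and the dimension $d$ are fixed, and $\|i^{(t)}\|\le B$ for a fixed $B$.
- The activation $f$ is odd, bounded and smooth, and each of its derivatives is bounded.
- The derivative $f'$ is nonnegative and nonincreasing on $[0,\infty)$, with $f'(0)>0$.

Put $\sigma=\sigma_r\sqrt{p/N}$ and

$$\Lambda_t=\sigma\Pi\operatorname{diag}f'(h_t),\qquad J_{t,s}=\Lambda_{t-1}W\cdots\Lambda_sW .$$

The Jacobian $\partial x^{(t)}/\partial x^{(s)}$ is the restriction of $J_{t,s}$ to the state coordinates.

**The Recurrent Kernel** is defined by $\kappa_{t,0}=\kappa_{0,t'}=0$ and

$$\kappa_{t+1,t'+1}(i,j)=\mathbb E f(Z)f(Z'). \tag{2}$$

Here $(Z,Z')$ is centered Gaussian with covariance $\sigma_r^2\kappa_{t,t'}(i,j)+\sigma_i^2\langle i^{(t)},j^{(t')}\rangle$ and variances $v_t(i)$ and $v_{t'}(j)$, where $v_t(i)=\sigma_r^2\kappa_{t,t}(i,i)+\sigma_i^2\|i^{(t)}\|^2$.

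**Stable inputs.** The mean-field amplification of a squared perturbation at time $t$ is $\chi_t(i)=\chi(v_t(i))$, where

$$\chi(v)=\sigma_r^2\,\mathbb E f'(Z)^2,\qquad Z\sim\mathcal N(0,v).$$

For $A\ge1$ and $0<\rho<1$, let $\mathcal U(A,\rho)$ be the set of inputs bounded by $B$ such that

$$\prod_{r=s}^{t-1}\chi_r(i)\le A\rho^{2(t-s)}\qquad\text{for all }s<t. \tag{3}$$

**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $|X|_{\max}$ is the largest absolute entry of $X$. Constants $C$ may depend on the fixed parameters, but never on $N$, the times or the inputs. We always take $N$ large.

## 3 Infinite-time convergence and the stability threshold

### 3.1 Main theorems

**Theorem 1** (Convergence for all times). *Under the assumptions of Section 2, fix $A\ge1$ and $0<\rho<\rho_1<1$. There is $C$ such that, for large $N$, the following event has probability at least $1-e^{-\log^9N}$. For all $i,j\in\mathcal U(A,\rho)$ and all times $t'$ and $s\le t$,*

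$$\big|\langle x^{(t)}(i),x^{(t')}(j)\rangle-\kappa_{t,t'}(i,j)\big|\le \frac{e^{C(\log\log N)^2}}{\sqrt N}, \tag{4}$$

$$\|J_{t,s}(i)\|\le C\rho_1^{t-s}. \tag{5}$$

*Moreover, $\|x^{(t)}(i)-x^{(t)}(j)\|\le C\rho_1^{t-s}$ whenever $i^{(r)}=j^{(r)}$ for $s\le r<t$.*

**Theorem 2** (Exact threshold). *Under the assumptions of Section 2, fix any bounded input $i$. For fixed $s<t$,*

$$\lim_{N\to\infty}\frac1p\,\mathbb E\|J_{t,s}\|_F^2=\prod_{r=s}^{t-1}\chi_r(i). \tag{6}$$

*The following are equivalent:*

1. *Condition (3) holds for some $A$ and some $\rho<1$.*
2. *For some $C$ and $\rho_1<1$ independent of $N$, the probability that (5) holds for all $s\le t$ tends to one.*

*The infima of the admissible $\rho$ and $\rho_1$ coincide.*

Theorem 2 is proved in Appendix D.

### 3.2 Proof of Theorem 1

We condition on the $d$ signs of $D_3$ that multiply the input and absorb them into the input. This preserves (2) and (3). We replace them in $D_3$ by fresh signs that multiply zero, which changes neither the states nor the norms of $J_{t,s}$.

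The randomness is now a uniform point $\varepsilon\in\{\pm1\}^{3p}$, where $\varepsilon_{\nu,a}=(D_\nu)_{aa}$. For $\alpha=(\nu,a)$, let $F^\alpha$ be $F$ with $\varepsilon_\alpha$ flipped, and put $\partial_\alpha F=\varepsilon_\alpha(F-F^\alpha)/2$. For a vector $u(\varepsilon)$, let $\nabla u$ be the matrix with columns $\partial_\alpha u$. We call $u$ **$K$-regular** at $\varepsilon$ if

$$\|u\|_\infty\le K,\qquad \|\nabla u\|\le K,\qquad |\nabla u|_{\max}\le K/\sqrt p .$$

We unroll (1) into single Hadamard layers:

$$y_0=0,\qquad y_{k+1}=HE_ku_k+I_k,\qquad u_k=\phi_k(y_k). \tag{7}$$

For $k\equiv0,1,2 \pmod 3$, the pair $(E_k,\phi_k)$ is $(D_3,\sigma\Pi f)$, $(D_2,\mathrm{id})$, $(D_1,\mathrm{id})$ respectively. The input terms are $I_{3t}=\sigma_i\sqrt p\,H[0;i^{(t)}]$, and $I_k=0$ otherwise. Thus $h_t=y_{3t+3}$, $\|I_k\|_\infty\le C$, and $\|y_k\|,\|u_k\|\le C\sqrt p$. The transfer matrices are

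$$M_{k+1,k}=H,\qquad M_{l+1,k}=H\Delta_lM_{l,k},\qquad \Delta_l=E_l\operatorname{diag}\phi_l'(y_l).$$

We use three propositions, proved in Appendices B, C and D. The first concerns pairs $(u,h)$ satisfying the following hypothesis.

**(R)** We have $h=HD_\nu u$ and $\|u\|\le C\sqrt p$. Both vectors are $K$-regular outside an event of probability at most $\delta$, where $e^{-K}\le\delta\le e^{-\log^2N}$ and $K\le \exp(\log^{2/3}N)$.

**Proposition 1** (Gaussian averages). *Let $(u,h)$ and $(u',h')$ satisfy (R) with the same $\nu$. Let $g:\mathbb R^2\to\mathbb R$ and each of its derivatives be bounded independently of $N$. Let $(Z,Z')$ be centered Gaussian with covariance matrix $p^{-1}\mathbb E\operatorname{Gram}(h,h')$. Then*

$$\frac1p\sum_ag(h_a,h_a')=\mathbb Eg(Z,Z')+O(K^C/\sqrt p),$$

*both in expectation and outside an event of probability $N^C\delta$.*

**Proposition 2** (Delocalization). *Fix an input and a constant $\varrho\in(0,1]$. Let $n\le4\log^2N$, $1\le\Gamma\le e^{\sqrt{\log N}}$ and $\log^{10}N\le\lambda\le\log^{13}N$. Suppose that, with probability at least $1-e^{-\lambda}$,*

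$$\|M_{l,k}\|\le\Gamma\varrho^{l-k}\qquad(0\le k<l\le n). \tag{8}$$

*Put $K=(\Gamma\log N)^{C\log\log N}$. With probability at least $1-e^{-\lambda+\log^6N}$, for all $k<l\le n$, the vectors $y_l,u_l$ are $K$-regular and $|M_{l,k}|_{\max}\le K\varrho^{l-k}/\sqrt p$.*

**Proposition 3** (Early windows). *Let $\tau=\lfloor\log^{1/3}N\rfloor$. There is $C_0$ with the following property. For each fixed $m\ge1$, large $N$, each input and each $s\le\tau-m$, with probability at least $1-e^{-\log^{11}N}$,*

$$\|J_{s+m,s}\|\le C_0\,m\prod_{r=s}^{s+m-1}\chi_r^{1/2}.$$

**Step 1: restarted inputs.** Write $i_{[s]}=(i^{(s)},i^{(s+1)},\dots)$. Let $\mathcal V$ consist of all sequences $(\theta i^{(s)},i^{(s+1)},\dots)$ with $i\in\mathcal U(A,\rho)$, $s\ge0$ and $\theta\in[0,1]$. It is closed under shifts and under scaling the first term by a factor in $[0,1]$. We claim that $\mathcal V\subset\mathcal U(A',\rho)$ for a constant $A'$.

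The function $F(v)=\mathbb Ef(Z)^2$, with $Z\sim\mathcal N(0,v)$, is increasing. Concavity of $f$ on $[0,\infty)$ makes $F(v)/v$ nonincreasing. The Gaussian Poincaré inequality gives $\sigma_r^2F(v)\le v\chi(v)$. Hence

$$0\le\sigma_r^2\big(F(v)-F(v')\big)\le\chi(v)(v-v')\qquad(v'\le v).$$

Let $v_t'$ be the variances of the restarted sequence, indexed by the original time. The last display and (3) give $0\le v_t-v_t'\le C\rho^{2(t-s)}$. Since $\log\chi$ is Lipschitz on bounded intervals, the claim follows.

Fix $m$ with $C_0m\sqrt{A'}\rho^m\le\rho_1^m/8$, and let $T=\lceil\log^2N\rceil$. Up to time $T+1$, states, kernels and transfer matrices are $e^{CT}$-Lipschitz in the input. The corresponding initial segments of $\mathcal V$ have an $e^{-\log^3N}$-net of size $e^{C\log^5N}$. Each bound below therefore extends from one input, or one pair, to all of $\mathcal V$. The cost is a factor $2$ in the bound and $e^{C\log^5N}$ in the failure probability.

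**Step 2: stability up to time $T$.** By Proposition 3, there is an event $\mathcal W$ of probability at least $1-e^{-2\log^{10}N}$ on which $\|J_{s+m,s}(i)\|\le\rho_1^m/4$ for all $i\in\mathcal V$ and $s+m\le\tau$.

Let $\mathcal E_t$ be the event that

$$\|J_{s+m,s}(i)\|\le\rho_1^m/2\qquad\text{for all }i\in\mathcal V\text{ and }s+m\le t .$$

We show by induction that $\mathbb P(\mathcal E_t^c)\le e^{-\lambda_t}$ for $\tau\le t\le T$, where $\lambda_t=2\log^{10}N-t\log^7N$. The case $t=\tau$ follows from $\mathcal W$.

On $\mathcal E_t$, each $M_{l,k}$ with $l\le3t+3$ is a product of such windows and $O(m)$ bounded factors. So (8) holds with $\varrho=\rho_1^{1/3}$ and a constant $\Gamma$ independent of $t$. Proposition 2 then applies with $K=e^{C(\log\log N)^2}$, and the net extends its entrywise bound to all of $\mathcal V$.

Scale the first input by $\theta$. Then $\frac{d}{d\theta}h_r=\sigma_i\sqrt p\,M_{3r+3,0}[0;i^{(0)}]$, whose entries are at most $CK\rho_1^r$ for $r\le t$. At $\theta=0$ the reservoir simply starts one step later. Integrating in $\theta$ and telescoping over starting times gives

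$$\|h_r(i)-h_{r-s}(i_{[s]})\|_\infty\le CK\rho_1^{r-s}\qquad(s\le r\le t).$$

Take $s=t+1-\tau$. Then

$$\|J_{t+1,t+1-m}(i)-J_{\tau,\tau-m}(i_{[s]})\|\le CK\rho_1^{\tau-m}=o(1).$$

On $\mathcal W$ this gives $\mathcal E_{t+1}$. The failure bound has grown by a factor at most $e^{\log^7N}$, which completes the induction.

**Step 3: stability for all times.** Work on $\mathcal E_T$, with $i\in\mathcal V$. Let $x^{t|s}=x^{(t-s)}(i_{[s]})$ be the state at time $t$ after a start from zero at time $s$. Integrating in $\theta$ with the operator norm bound gives, for $t-s\le T$,

$$\|x^{t|s}-x^{t|s+1}\|\le C\rho_1^{t-s}. \tag{9}$$

Put $s(t)=\max(0,t-T)$. We claim that $\|x^{(t)}-x^{t|s(t)}\|\le N^{-2}$ for all $t$. This is trivial for $t\le T$.

Assume it at time $t$, with $t+m>T$. By (9), $x^{(t)}$ is within $N^{-2}+N^{-3}$ of $x^{t|s(t+m)}$. At the latter point, the map that advances the state by $m$ steps has derivative of norm at most $1/2$. Its second derivative is bounded by $C\sqrt N$ everywhere. Taylor's formula gives the claim at time $t+m$.

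Consequently every window $J_{t+m,t}$ is within $CN^{-3/2}$ of a window controlled by $\mathcal E_T$, so its norm is at most $\rho_1^m$. This proves (5) on $\mathcal V$. Now (9) holds for all $s<t$, and summing it gives

$$\|x^{(t)}-x^{t|s}\|\le C\rho_1^{t-s}. \tag{10}$$

The last assertion of the theorem follows.

**Step 4: the kernel.** First let $t,t'\le T$. By Step 2 and Proposition 2, the pairs $(u_{3t+2},h_t)$ satisfy (R) with $\nu=1$ and $K=e^{C(\log\log N)^2}$. Apply Proposition 1 with $g=f\otimes f$ and put $\epsilon=K^C/\sqrt p$. Inner products of states are within $\epsilon$ of their expectations, and these expectations satisfy (2) up to an error $\epsilon$ per step.

We check that these errors do not accumulate. By Gaussian integration by parts, the right side of (2) has a bounded Lipschitz gradient in the covariance matrix. On the diagonal, $ff''\le0$ gives

$$0\le\sigma_r^2F'(v)=\sigma_r^2\,\mathbb E[f'(Z)^2+f(Z)f''(Z)]\le\chi(v).$$

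The absolute error in $\kappa_{t,t}(i,i)$ therefore obeys $e_{t+1}\le(\chi_t+Ce_t)e_t+\epsilon$. The $\chi_t$ are bounded below, so (3) and induction give $e_t\le C\epsilon$.

Off the diagonal, the derivative with respect to $\kappa_{t,t'}(i,j)$ is $\sigma_r^2\mathbb Ef'(Z)f'(Z')\le\sqrt{\chi_t(i)\chi_{t'}(j)}$. The variance errors contribute $O(\epsilon)$, so the same induction applies along $(t,t')\mapsto(t+1,t'+1)$. With the net, we obtain (4) on $\mathcal V$ for $t,t'\le T$, with the stated probability.

Letting $N\to\infty$ in (10) at fixed times now shows that

$$|\kappa_{t,t'}(i,j)-\kappa_{t-s,t'}(i_{[s]},j)|\le C\rho_1^{t-s}.$$

So both the states and the kernel change by at most $C\rho_1^T\le N^{-1}$ when each history is cut to its last $T$ inputs. This proves (4) for all times. ∎

### 3.3 When does the stability condition hold?

**Inputs of constant norm.** If $\|i^{(t)}\|=1$, then $v_t$ increases to a limit $v_*$ and $\chi_t$ decreases to $\chi(v_*)$. Condition (3) holds for some $A,\rho$ exactly when $\chi(v_*)<1$. By monotonicity, the same $A,\rho$ then cover every input with $1\le\|i^{(t)}\|\le B$. For $f=\operatorname{erf}$,

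$$\chi(v)=\frac{4\sigma_r^2}{\pi\sqrt{1+4v}},$$

and $\chi(v_*)=1$ is the frontier computed for the kernel in [9]. Any gain $\sigma_r$ is allowed if the input is strong enough.

**A bias.** The forecasting experiment of [1] uses erf, $\sigma_r=0.9$ and a bias of scale $0.4$. Its Lipschitz gain $2\sigma_r/\sqrt\pi$ exceeds one. If the bias is supplied as a constant input coordinate, then $v_t\ge0.16$ and $\chi_t\le0.81$. All inputs bounded by $B$ are then covered.

**Feedback.** The event in Theorem 1 does not depend on the input. It therefore covers any sequence in $\mathcal U(A,\rho)$ produced by feeding predictions back into the reservoir, with the kernel evaluated on that same sequence.

## 4 Conclusion

For odd sigmoids, bounded inputs of fixed dimension and a zero initial state, one draw of three sign vectors reproduces the Recurrent Kernel for infinite time throughout the mean-field stable phase. The error matches the rate of [1] up to a factor $N^{o(1)}$, and the boundary of that phase is the exact threshold for exponential stability uniform in $N$.

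The proof needs very large $N$ and gives no usable constants at practical widths. We do not prove attraction from every initial state, or long-time convergence in the chaotic phase.

## Broader Impact

This work is theoretical. It gives an asymptotic justification for a reservoir design that needs less memory and arithmetic than a dense one.

## A Concentration and symmetry

The derivative $\partial_\alpha F$ does not depend on $\varepsilon_\alpha$. We use the elementary rules

$$\partial_\alpha(FG)=F^\alpha\partial_\alpha G+G\,\partial_\alpha F,\qquad \mathbb E[\varepsilon_\alpha FG]=\mathbb E[F\partial_\alpha G+G\,\partial_\alpha F], \tag{11}$$

and the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.

Let $\operatorname{col}(Y)$ be the largest Euclidean norm of a column of $Y$. The squared operator norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. Therefore

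$$|X_{ab}|\le Y_{ab}^2\ \text{ for all }a,b\quad\Longrightarrow\quad\|X\|\le\operatorname{col}(Y)\|Y\|. \tag{12}$$

If $g$ acts coordinatewise and has bounded first and second derivatives, Taylor's formula then gives

$$\|\nabla g(u)\|\le C(\|\nabla u\|+\|\nabla u\|^2). \tag{13}$$

The analogous bound holds for functions of two vectors.

**Lemma 1.** *Let $F$ be a real function with median $F_0$. Suppose $\|\nabla F\|\le V$ outside an event of probability $\delta$, where $V>0$. For every integer $n\ge0$,*

$$\mathbb P(|F-F_0|\ge6nV)\le2\cdot8^{-n}+6p\delta .$$

*Proof.* Let $a_n=\mathbb P(F\ge F_0+6nV)$ and $G=\min\{1,(F-F_0-(6n+2)V)_+/(4V)\}$. Then $\operatorname{Var}G\ge\mathbb P(G=0)\mathbb P(G=1)\ge a_{n+1}/2$.

Where $\|\nabla F\|\le V$, we have $\|\nabla G\|\le1/4$, and $\nabla G=0$ unless $F\ge F_0+6nV$. Elsewhere $\|\nabla G\|^2\le3p/4$. The Poincaré inequality gives $a_{n+1}\le a_n/8+3p\delta/2$. Iterate, and repeat for $-F$. ∎

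**Lemma 2.** *Each entry of $y_l$ has a median of absolute value at most $C$. If $\mathbb P(\|M_{l,k}\|\le L)\ge3/4$, each entry of $M_{l,k}$ has a median of absolute value at most $CL/\sqrt p$.*

*Proof.* Let $\mathsf X_a$ translate coordinates by $a$, and let $\mathsf Z_a=\operatorname{diag}((-1)^{a\cdot c})_c$, so that $H\mathsf X_aH=\mathsf Z_a$. Choose signs $\eta,\eta'$, any $a$, and any $b$ orthogonal to the $d$ input positions. With indices modulo 3, set

$$(U_0,U_1,U_2)=(\eta\mathsf Z_a,\ \mathsf X_b,\ \eta'\mathsf X_a\mathsf Z_b),\qquad (V_0,V_1,V_2)=(\mathsf Z_b,\ \eta'\mathsf Z_a\mathsf X_b,\ \eta\mathsf X_a).$$

Then $HV_k=U_{k+1}H$. The substitution $E_k\mapsto V_kE_kU_k^{-1}$ preserves the joint law of the diagonal sign matrices. Since $f$ is odd and $U_1I_{3t}=I_{3t}$, induction in (7) shows that it sends

$$y_l\mapsto U_ly_l,\qquad M_{l,k}\mapsto U_lM_{l,k}V_k^{-1}.$$

Take $a=b=0$. We see that $M_{l,k}$ has a symmetric law when $l\equiv k$, and that $y_l$ has a symmetric law when $l\not\equiv1$. Zero is then a median.

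In general, the coordinates of layers $0,1,2$ are translated by $0,b,a$. If $l\not\equiv k$, we can thus move one index of an entry of $M_{l,k}$ through at least $2^{-d}p$ positions while fixing the other. The substitution preserves $\|M_{l,k}\|$. Averaging over these positions bounds the second moment of the entry on $\{\|M_{l,k}\|\le L\}$ by $2^dL^2/p$. Likewise, the entries of $y_l$ have bounded second moments when $l\equiv1$. Markov's inequality concludes. ∎

## B Gaussian behavior of regular vectors

Assume (R), and put $\bar v=\mathbb E\|h\|^2/p$ and $\iota=\sqrt{-1}$. We write $X\lesssim Y$ for $X\le K^CY$. Brackets are bilinear.

All integrands below are bounded by $N^C\delta^{-1/2}$, times a polynomial in the Fourier variable $z$. The exceptional set in (R) and its neighbors in the cube thus contribute less than any power of $N^{-1}$. We omit these contributions.

### B.1 Integration by parts

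Define

$$(\mathcal DF)_c=\sum_aH_{ca}u_a\,\partial_{\nu,a}F_c,\qquad o_a=\partial_{\nu,a}u_a,\qquad Y=Ho .$$

Regularity gives $\|Y\|=\|o\|\le K$. By (11),

$$\mathbb E\langle h,F\rangle=\mathbb E\langle\mathbf 1,\mathcal DF\rangle+\mathbb E\langle Y,F\rangle. \tag{14}$$

Next let $\xi=HD_\mu w$, where $\mu\in\{1,2,3\}$ and each $w_b$ is independent of $\varepsilon_{\mu,b}$. Put $\gamma=1_{\mu=\nu}\langle u,w\rangle/p$. For a random vector $G$, we claim that

$$|\mathbb E\langle G,\mathcal D\xi-\gamma\mathbf 1\rangle|\le Kp^{-1/2}\,\mathbb E\big[\|\nabla w\|_F(\|G\|+\|\nabla G\|_F)\big]. \tag{15}$$

Indeed, $(\mathcal D\xi)_c-\gamma=\sum_{a,b}H_{ca}H_{cb}u_a\varepsilon_{\mu,b}\,\partial_{\nu,a}w_b$. Integrating by parts in $\varepsilon_{\mu,b}$ turns the expectation in (15) into

$$\mathbb E\sum_{a,b,c}H_{ca}H_{cb}\,\partial_{\nu,a}w_b\,\big(u_a\,\partial_{\mu,b}G_c+G_c\,\partial_{\mu,b}u_a\big).$$

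In the first term, sum over $a$ using orthogonality of $H$, and use $|H_{cb}|=p^{-1/2}$. This gives the bound $Kp^{-1/2}\sum_b\|\nabla w_b\|\|\partial_{\mu,b}G\|$. The second term is at most $|\nabla u|_{\max}\|\nabla w\|_F\|H\operatorname{diag}(G)H\|_F$, and the last factor equals $\|G\|$. This proves (15).

Finally, put $[G]=\mathbb E\|G\|+p^{-1/2}\sum_\alpha\mathbb E\|\partial_\alpha G\|$. We claim that

$$|\mathbb E\langle G,\mathcal Dh-\bar v\mathbf 1\rangle|\lesssim[G]. \tag{16}$$

Write $h=HD_\nu w+Y$, where $w_a=u_a-\varepsilon_{\nu,a}o_a$ is the average of $u_a$ over $\varepsilon_{\nu,a}$. We have $\|\nabla w_b\|\lesssim1$. For the part $HD_\nu w$, the two bounds just obtained therefore give an error $\lesssim[G]$.

Also $|\langle u,w\rangle-\|u\|^2|\lesssim\sqrt p$. By (12), $\|u\|^2/p$ has gradient $\lesssim p^{-1/2}$, so Lemma 1 places it within $K^Cp^{-1/2}$ of $\bar v$, outside probability $N^C\delta$. Replacing $\gamma$ by $\bar v$ thus costs $\lesssim\mathbb E\|G\|$.

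For the part $Y$, (11) gives

$$\mathbb E\langle G,\mathcal DY\rangle=\mathbb E\sum_cY_c\Big((h_c-Y_c)G_c-\sum_aH_{ca}\,u_a^{(\nu,a)}\,\partial_{\nu,a}G_c\Big).$$

This is $\lesssim[G]$ in absolute value, because $\|Y\|\le K$. So (16) holds.

### B.2 Proof of Proposition 1

Let $F_c=e^{\iota zh_c}$ and $\Phi(z)=p^{-1}\mathbb E\sum_cF_c$. Taylor's formula gives

$$(\mathcal DF)_c=\iota zF_c(\mathcal Dh)_c+O(z^2K^3/\sqrt p),\qquad [F]\lesssim(1+|z|)\sqrt p .$$

By (14) and (16), $|\Phi'(z)+z\bar v\Phi(z)|\lesssim(1+z^2)/\sqrt p$. Since $\Phi(0)=1$,

$$|\Phi(z)-e^{-\bar vz^2/2}|\lesssim(1+|z|)^3/\sqrt p .$$

Apply this to $h\cos\theta+h'\sin\theta$ for every $\theta$ to compare the joint characteristic functions. Cut $g$ off smoothly outside $[-K,K]^2$, which has a negligible effect on both sides. Its Fourier transform then satisfies $\int(1+\|z\|)^3|\hat g(z)|\,dz\lesssim1$. Fourier inversion proves the statement in expectation.

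By (13), the empirical average has gradient $\lesssim p^{-1/2}$. Lemma 1 with $n=\lceil K\rceil$ gives the statement in probability. ∎

### B.3 Quadratic forms

On $L^2(\{\pm1\}^{3p};\mathbb R^p)$, define the orthogonal projections

$$(P_\mu\xi)_a=\varepsilon_{\mu,a}\,\partial_{\mu,a}\xi_a,\qquad Q_\mu=HP_\mu H .$$

Thus $P_\mu$ keeps the part of coordinate $a$ that is odd in $\varepsilon_{\mu,a}$. Put $\|\xi\|_*^2=1+\mathbb E\|\xi\|^2+\mathbb E\|\nabla\xi\|_F^2$.

**Lemma 3.** *Assume (R). Let $\xi=Q_\mu\xi$ be bounded by $N^C\delta^{-1/4}$. Let $g$ be a fixed even function, bounded along with each of its derivatives, and let $Z\sim\mathcal N(0,\bar v)$. Then $\mathbb E\|\xi\|_\infty^2\le Cp^{-1/3}\|\xi\|_*^2$, and*

$$\Big|\mathbb E\sum_cg(h_c)\xi_c^2-\mathbb Eg(Z)\,\mathbb E\|\xi\|^2-1_{\mu=\nu}\,\mathbb Eg''(Z)\,\frac{\mathbb E\langle h,\xi\rangle^2}{p}\Big|\lesssim p^{-1/6}\|\xi\|_*^2 .$$

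*Proof.* Divide $\xi$ by $\|\xi\|_*$, and write $\xi=HD_\mu w$ as in (15). Multiplication by $D_\mu$ raises the degree of every monomial of $w$, so $\mathbb E\|w\|^2+\mathbb E\|\nabla w\|_F^2\le1$.

The map $\xi\mapsto G=(\xi_c|\xi_c|/\|\xi\|)_c$ is $3$-Lipschitz from $\ell^2$ to $\ell^1$. Hence

$$\mathbb E\frac{\sum_c|\xi_c|^3}{\|\xi\|}=\sum_{b,c}H_{cb}\,\mathbb E[w_b\,\partial_{\mu,b}G_c]\le3p^{-1/2}.$$

Hölder's inequality gives the first assertion.

The scalar $\gamma$ of (15) satisfies $|\gamma|+\|\nabla\gamma\|\lesssim p^{-1/2}(\|w\|+\|\nabla w\|_F)$, and $\|\mathcal D(\gamma\mathbf 1)\|\le K\|\nabla\gamma\|$. So each $\eta\in\{\xi,\gamma\mathbf 1\}$ satisfies

$$\mathbb E\|\eta\|^2+\mathbb E\|\nabla\eta\|_F^2\lesssim1,\qquad\mathbb E\|\eta\|_\infty^2\lesssim p^{-1/3}.$$

For $\eta,\zeta\in\{\xi,\gamma\mathbf 1\}$, let $F_c=e^{\iota zh_c}\eta_c\zeta_c$. By (11),

$$\|\partial_\alpha F\|\le|z|Kp^{-1/2}\|\eta\|_\infty\|\zeta\|+\|\eta^\alpha\|_\infty\|\partial_\alpha\zeta\|+\|\zeta\|_\infty\|\partial_\alpha\eta\| .$$

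Since $\eta^\alpha$ and $\eta$ have the same law, Cauchy–Schwarz gives $[F]\lesssim(1+|z|)p^{-1/6}$. Writing $\partial$ for $\partial_\alpha$, we also have

$$\partial F_c=\iota zF_c\,\partial h_c+e^{\iota zh_c}(\eta_c\partial\zeta_c+\zeta_c\partial\eta_c)+O\big((1+z^2)(|\partial\eta_c|+|\eta_c\partial h_c|)(|\partial\zeta_c|+|\zeta_c\partial h_c|)\big).$$

Insert this in (14). The remainder contributes $\lesssim(1+z^2)p^{-1/2}$, because $|H_{ca}u_a|\le Kp^{-1/2}$. The term $\mathbb E\langle Y,F\rangle$ is at most $K[F]$ in absolute value. We treat $\mathcal Dh$ by (16), $\mathcal D\xi$ by (15), and $\mathcal D(\gamma\mathbf 1)$ by the bound above.

For $\Phi_n(z)=\mathbb E\sum_ce^{\iota zh_c}\xi_c^n\gamma^{2-n}$ and $n=0,1,2$, the result is

$$|\Phi_n'+z\bar v\,\Phi_n-\iota n\,\Phi_{n-1}|\lesssim(1+z^2)p^{-1/6}.$$

Solving this triangular system gives

$$\big|\Phi_2(z)-e^{-\bar vz^2/2}\big(\Phi_2(0)+2\iota z\Phi_1(0)-z^2\Phi_0(0)\big)\big|\lesssim(1+|z|)^5p^{-1/6}.$$

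Fourier inversion, with the same cutoff as before, yields the main term

$$\mathbb Eg(Z)\,\Phi_2(0)+2\,\mathbb Eg'(Z)\,\Phi_1(0)+\mathbb Eg''(Z)\,\Phi_0(0).$$

The middle term vanishes because $g$ is even. Finally $\Phi_0(0)=p\,\mathbb E\gamma^2$, and $\langle u,w\rangle=\langle h,\xi\rangle$ when $\mu=\nu$. ∎

## C Delocalization of the transfer matrices

We prove Proposition 2. Put $\Theta=\Gamma\log^{14}N$ and $\psi_\ell=\Theta^{70\log_2(2\ell)}$. Then $\Theta$ exceeds any constant multiple of $n\Gamma$ and of $\lambda$, and $\psi_n\le\Theta^{C\log\log N}=p^{o(1)}$. We show by induction on $l$ that

$$|M_{l,k}|_{\max}\le\psi_{l-k}\,\varrho^{l-k}/\sqrt p\qquad(k<l), \tag{17}$$

$$\|\nabla y_l\|\le\Theta^{16},\qquad|\nabla y_l|_{\max}\le\Theta^{15}\psi_n/\sqrt p,\qquad\|y_l\|_\infty\le\Theta^6. \tag{18}$$

The case $l=0$ is trivial. At each stage we work where (8) and all earlier bounds hold at $\varepsilon$ and at its neighbors. Lemma 1 is used with the integer $\lceil\lambda\rceil$. Each stage turns a failure bound $\delta\ge e^{-\lambda}$ into $N^C\delta$. There are $O(n^2)$ stages, so the total loss is less than $e^{\log^6N}$.

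**Entries of $M_{l,k}$.** Use an inner induction on $\ell=l-k$. For $\ell=1$ the matrix is $H$. For $\ell\ge2$, telescoping twice gives

$$M_{l,k}^\alpha-M_{l,k}=\sum_{k<r<l}M_{l,r}(\Delta_r^\alpha-\Delta_r)M_{r,k}+\sum_{k<r'<r<l}M_{l,r}(\Delta_r^\alpha-\Delta_r)M_{r,r'}^\alpha(\Delta_{r'}^\alpha-\Delta_{r'})M_{r',k}.$$

By (11) and (13), the diagonal of $\Delta_r$ has gradient of operator norm at most $\Theta^{33}$. For any vectors $\eta,\zeta$, it follows that

$$\Big(\sum_\alpha\langle\eta,(\partial_\alpha\Delta_r)\zeta\rangle^2\Big)^{1/2}\le\Theta^{33}\|\eta\|_\infty\|\zeta\|,$$

$$\max_\alpha\|(\partial_\alpha\Delta_r)\eta\|\le\Theta^{33}\|\eta\|_\infty,\qquad\Big(\sum_\alpha\|(\partial_\alpha\Delta_r)\zeta\|^2\Big)^{1/2}\le\Theta^{33}\|\zeta\| .$$

Fix an entry of $M_{l,k}$. In every term of the expansion, one of the two outer transfer matrices has length at most $\ell/2$. Let $\eta$ be its relevant row or column, bounded by (17). Let $\zeta$ be the relevant column or row of the other outer matrix. Bound $\zeta$ and the middle matrix by (8).

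The gradient of the entry is then at most $\Theta^{69}\psi_{\lfloor\ell/2\rfloor}\varrho^\ell/\sqrt p$. Since $\psi_\ell\ge\Theta^{70}\psi_{\lfloor\ell/2\rfloor}$, Lemmas 1 and 2 give (17).

**The gradient of $y_l$.** Differentiating (7) gives

$$\nabla y_l=\sum_{k<l}M_{l,k}(S_k+S_k'+S_k''). \tag{19}$$

Column $\alpha$ of $S_k$ is $(\partial_\alpha E_k)u_k$, and that of $S_k'$ is $(\partial_\alpha E_k)(u_k^\alpha-u_k)$. Each of these matrices has at most one nonzero entry per row and per column. The Taylor remainder satisfies $|(S_k'')_{c\alpha}|\le C(\partial_\alpha y_{k,c})^2$. By induction, $|\nabla y_k|_{\max}\le\omega:=p^{-1/4}$ for $k<l$.

Restrict all matrices in (19) to any set of columns on which the entries of the $S_k$, $k<l$, are at most $L$, where $1\le L\le\Theta^6$. Let $R_l=\sum_kM_{l,k}(S_k'+S_k'')$, so that $\|\nabla y_l-R_l\|\le\Theta L$. The same decomposition applies to earlier layers.

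For $c_*=\max_{k\le l}\operatorname{col}(\nabla y_k)$, equation (19) gives $c_*\le\Theta(L+\omega+\omega c_*)$. Hence $c_*\le3\Theta L$, and

$$\operatorname{col}(R_k)\le\Theta\omega(1+c_*)\le p^{-1/5}.$$

The entries of $S_k''$ are bounded by $C$ times the squared entries of $\nabla y_k-R_k$ plus those of $R_k$. For $r_*=\max_{k\le l}\|R_k\|$, (12) therefore gives

$$r_*\le\Theta(\omega+\Theta^2L^2+p^{-1/5}r_*).$$

Also, the columns of $S_k''$ have $\ell^1$ norm at most $Cc_*^2$. Using (17) for the entrywise bound, we conclude that on the chosen columns

$$\|\nabla y_l\|\le4\Theta^3L^2,\qquad|\nabla y_l|_{\max}\le\Theta^3L^2\psi_n/\sqrt p. \tag{20}$$

Taking all columns and $L=\Theta^6$ proves the first two bounds of (18).

**The entries of $y_l$.** Call a coordinate $a$ heavy if $|y_{k,a}|>\Theta$ for some $k<l$. By induction and (13), the pairs $(u_{k-1},y_k-I_{k-1})$ satisfy (R) for $1\le k<l$. Apply Proposition 1 to a smooth nonnegative function that vanishes on $[-\log N,\log N]$ and equals $1$ at distance at least $1$ from this interval. The Gaussian variance is bounded, so at most $p^{2/3}$ coordinates are heavy.

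By (18), the columns $(\nu,a)$ with $a$ heavy contribute $p^{-1/3+o(1)}$ to the squared norm of any row of $\nabla y_l$. On the other columns, (20) applies with $L=\Theta$. Every row of $\nabla y_l$ thus has norm at most $5\Theta^5$, and Lemmas 1 and 2 give $\|y_l\|_\infty\le\Theta^6$.

This closes the induction. Regularity of $u_l$ follows from (13). ∎

## D Products of Jacobians

### D.1 Proof of Proposition 3

Up to layer $3\tau$, (8) holds deterministically with $\varrho=1$ and $\Gamma=C^\tau$. Apply Proposition 2 with $\lambda=\log^{13}N$. For $t<\tau$, the pairs $(u_{3t+2},h_t)$ then satisfy (R) with $\nu=1$, $K=p^{o(1)}$ and $\delta=e^{-\lambda/2}$. Iterating Proposition 1 at most $\tau$ times gives $\mathbb E\|h_t\|^2/p=v_t+O(p^{-1/2+o(1)})$.

Regard $H$, $D_\mu$ and $\Lambda_t$ as operators on $L^2(\{\pm1\}^{3p};\mathbb R^p)$. We apply them to vectors $\xi$ bounded by $N^C\delta^{-1/4}$. These operators and the $P_\mu$ are bounded on $L^2$. They increase $\|\xi\|_*$ by a factor at most $K^C$, and the uniform bound by at most a power of $N$.

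Call an error *small* if it is at most $p^{-1/12+o(1)}\|\xi\|_*$. Write $X\approx X'$ if $\|(X-X')\xi\|_{L^2}$ is small. This relation is preserved under multiplication by any fixed number of the operators above.

**Three relations.** With $P_\mu^\perp=1-P_\mu$, we have

$$D_\mu P_\mu=P_\mu^\perp D_\mu,\qquad P_\mu HP_{\mu'}\approx0,\qquad P_3\Lambda_t\approx\Lambda_tP_3. \tag{21}$$

The first holds because multiplication by a sign exchanges even and odd parts.

For the second, expand $\xi=\sum_S\hat\xi(S)\prod_{\alpha\in S}\varepsilon_\alpha$. The operator $P_\mu HP_{\mu'}$ acts on $\hat\xi(S)$ by a submatrix of $H$ with at most $|S|$ rows and columns. Its squared norm is at most $\min(1,|S|^2/p)\le|S|/\sqrt p$. We conclude using $\sum_S|S|\,\|\hat\xi(S)\|^2=\mathbb E\|\nabla\xi\|_F^2$.

For the third, (11) shows that coordinate $a$ of the commutator applied to $\xi$ is $\varepsilon_{3,a}\,\xi_a^{(3,a)}\,\partial_{3,a}(\Lambda_t)_{aa}$. The last factor is $O(K/\sqrt p)$.

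**Two contractions.** Put $P=P_3$. Moving projections through $W$ with the first two relations gives

$$WP^\perp\approx HP_1D_1HP_2D_2HP_3D_3,\qquad PW\approx P_3HD_1P_1HD_2P_2HD_3 .$$

In particular,

$$WP^\perp\approx Q_1WP^\perp,\qquad PWP^\perp\approx0,\qquad\|PW\xi\|_{L^2}\le\|Q_2D_3\xi\|_{L^2}+\text{small}. \tag{22}$$

Let $g=f'^2$. The Gaussian mean of $g$ is nonincreasing in the variance, so $\mathbb Eg''(Z)\le0$. Lemma 3 therefore gives, for $\mu=1,2$,

$$\|\Lambda_tQ_\mu\xi\|_{L^2}\le\sqrt{\chi_t}\,\|Q_\mu\xi\|_{L^2}+\text{small}.$$

Apply this to $\eta=Q_2\Lambda_t\xi$ in the identity $\|\eta\|_{L^2}^2=\mathbb E\langle\Lambda_t\eta,\xi\rangle$. Since $\chi_t$ is bounded below, we get $\|Q_2\Lambda_t\xi\|_{L^2}\le\sqrt{\chi_t}\|\xi\|_{L^2}+\text{small}$.

By (21) and (22), $PW\Lambda_t\approx PW\Lambda_tP$. Also $D_3$ commutes with $\Lambda_t$. Up to small errors, we obtain

$$\|\Lambda_tWP^\perp\xi\|_{L^2}\le\sqrt{\chi_t}\,\|\xi\|_{L^2},\qquad\|PW\Lambda_t\xi\|_{L^2}\le\sqrt{\chi_t}\,\|P\xi\|_{L^2}. \tag{23}$$

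**A window.** Let $\xi_r=J_{s+r,s}\xi$ and $\pi_r=\prod_{t=s}^{s+r-1}\sqrt{\chi_t}$. The next three estimates hold up to small errors. The second bound of (23) gives $\|PW\xi_r\|_{L^2}\le\pi_r\|\xi\|_{L^2}$. Commuting $P$ with $\Lambda$ then gives $\|P\xi_r\|_{L^2}\le C\pi_r\|\xi\|_{L^2}$. By the first bound of (23),

$$\|\xi_{r+1}\|_{L^2}\le\sqrt{\chi_{s+r}}\,\|\xi_r\|_{L^2}+C\pi_{r+1}\|\xi\|_{L^2}.$$

Put $J=J_{s+m,s}$. Iterating, we find $C_1$ independent of $m$ such that, with $\beta=C_1m\pi_m$,

$$\mathbb E\|J\xi\|^2\le\beta^2\,\mathbb E\|\xi\|^2+p^{-1/13}\|\xi\|_*^2. \tag{24}$$

**The operator norm.** Let $X=J^\top J/(2\beta^2)$, $q=\lceil\log^{12}N\rceil$ and $a_n=\mathbb E\operatorname{tr}X^n$. Constants may now depend on $m$. The columns of $X^q$ are bounded by $C^q\le\delta^{-1/4}$, so (24) applies to them. It remains to bound their gradients.

Expand $\partial_\alpha X$ by (11), keeping the flipped factors on the left. This gives $\sum_\alpha\|(\partial_\alpha X)\zeta\|^2\lesssim\|\zeta\|^2$ for every vector $\zeta$, outside the exceptional set.

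For positive semidefinite $X,X'$, expansion in the two eigenbases gives

$$\|X^q-X'^q\|_F^2\le q^2\big(\|(X-X')X^{q-1}\|_F^2+\|(X-X')X'^{q-1}\|_F^2\big).$$

Take $X'=X^\alpha$. The two terms have equal expectations, so

$$\sum_\alpha\mathbb E\|\partial_\alpha X^q\|_F^2\lesssim1+q^2a_{2q-2}.$$

Summing (24) over the columns of $X^q$ now yields

$$a_{2q+1}\le\tfrac12a_{2q}+o(1)\,(p+a_{2q}+a_{2q-2}).$$

Since $a_n\le p+a_{2q+1}$ for $n\le2q+1$, we get $a_{2q+1}\le2p$. Markov's inequality gives $\mathbb P(\|J\|\ge2\beta)\le p\,4^{-q}$. This proves the proposition with $C_0=2C_1$. ∎

### D.2 Proof of Theorem 2

Fix $s<t$. The estimates of Section D.1 do not use (3), so they apply here. For a coordinate vector $e_a$, put $\xi_{r,a}=J_{r,s}e_a$, where $s\le r\le t$.

We have $Pe_a=0$. By (21), (22) and induction, $P\xi_{r,a}=o(1)$ and $(1-Q_1)W\xi_{r,a}=o(1)$ in $L^2$, uniformly in $a$. Apply Lemma 3 to $Q_1W\xi_{r,a}$ with $g=f'^2$. Its first assertion shows that the $d$ coordinates removed by $\Pi$ are negligible. Hence

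$$\mathbb E\|\xi_{r+1,a}\|^2=\chi_r\,\mathbb E\|\xi_{r,a}\|^2+O\big(p^{-1}\mathbb E\langle h_r,W\xi_{r,a}\rangle^2\big)+o(1).$$

Now $\sum_a\langle h_r,W\xi_{r,a}\rangle^2=\|J_{r,s}^\top W^\top h_r\|^2=O(p)$. The middle term therefore disappears on averaging over $a$, which proves (6).

Statement 1 implies statement 2 for every $\rho_1\in(\rho,1)$, by Theorem 1. Conversely, assume statement 2. At fixed times $\|J_{t,s}\|$ is bounded deterministically, and $p^{-1}\|J_{t,s}\|_F^2\le\|J_{t,s}\|^2$. So (6) gives

$$\prod_{r=s}^{t-1}\chi_r\le C^2\rho_1^{2(t-s)}\qquad\text{for all }s<t.$$

This is (3) with $\rho=\rho_1$. The two implications also show that the infima coincide. ∎
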